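\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\SMC}{SMC}
\DeclareMathOperator{\Ort}{O}
\DeclareMathOperator{\barrier}{barrier}

\title{Mode connectivity in the orthoplex regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural collapse predicts that at zero temperature, the weights of a classifier with $n$ classes and $d$ features form a \textit{softmax code}.
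In the orthoplex regime $d+2\leq n\leq 2d$, there are many such codes.
We ask whether one can be deformed into another without losing any margin.
This is always possible precisely when $n<2d$, and in fact the space of softmax codes is $(2d-n-1)$-connected but not $(2d-n)$-connected.
Modulo isometries, it is homotopy equivalent to a wedge of $(2d-n)$-spheres, which we count in terms of derangements.
When $n=2d$, the margin that must be sacrificed to pass between nonisometric labeled codes is $(1+o(1))/d$.
\end{abstract}

\section{Introduction}

The last layer of a neural classifier compares a feature vector $h\in\R^d$ against weight vectors $w_1,\ldots,w_n\in\R^d$, one per class, and favors the class with the largest inner product.
Papyan, Han, and Donoho~\cite{PapyanHD} found that prolonged training drives the features and weights to a regular simplex, a phenomenon they named \textit{neural collapse}.
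When $n>d+1$, there is no room for this simplex.
Jiang et al.~\cite{JiangEtal} treat this case by taking the weights $w_k$ and the training features $h_{k,i}$ to be free unit vectors.
They show that as the temperature vanishes, every limit of cross-entropy minimizers maximizes the \textit{margin}
\[
\min_{k,i}\,\min_{j\neq k}\,\langle w_k-w_j,h_{k,i}\rangle.
\]
For a configuration $X=\{x_i\}_{i\in[n]}$ in $S^{d-1}$, where $[n]:=\{1,\ldots,n\}$, put
\[
\delta(X):=\min_{k}\operatorname{dist}\big(x_k,\operatorname{conv}\{x_j\}_{j\neq k}\big),
\qquad
\alpha(X):=\max_{j\neq k}\langle x_j,x_k\rangle.
\]
Weights $W$ admit a positive margin exactly when they are distinct, and then their best margin is $\delta(W)$.
The choice $h_{k,i}=w_k$ shows that $\delta(W)\geq1-\alpha(W)$.
A maximizer of $\delta$ is called a \textbf{softmax code}, and $\SMC(d,n)\subseteq(S^{d-1})^n$ denotes the space of all of them.
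Since each point represents a particular class, our configurations are always labeled.

Recently, Alcala et al.~\cite{AlcalaEtal} determined the softmax codes in the \textbf{orthoplex regime} $d+2\leq n\leq 2d$: they are the configurations with no acute angle, and their margin is $1$.
They also proved that the optimal features equal the weights, so $\SMC(d,n)$ is a copy of the entire solution set of the margin problem.
Unlike the simplex, these solutions are far from unique.
For example, they include both the low-entropy and the high-entropy codes of~\cite{AlcalaEtal}, under every assignment of classes to points.
So how do all of these solutions fit together?
Can an optimal classifier turn into any other while remaining optimal, and if not, how much margin must it give up along the way?

In deep learning, questions of this sort go by the name of \textit{mode connectivity}~\cite{DraxlerEtal,GaripovEtal}, and in frame theory, their counterpart is the frame homotopy problem~\cite{CahillMS}.
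The individual configurations with no acute angle were classified in~\cite{Kuperberg,KingMPW}.
However, the only positive-dimensional family of them in the orthoplex regime whose topology we have found discussed is that of five points in $S^2$.
King et al.~\cite{KingMPW} note that this family is connected, and Kusner et al.\ observe in Section~4.4 of~\cite{KusnerKLS} that it is topologically nontrivial.
The latter paper studies how spaces of hard caps on $S^2$ change with the cap radius, in the spirit of the Morse theory of~\cite{BaryshnikovBK}.

In this paper, we answer the above questions throughout the orthoplex regime.
The answer is governed by the number $2d-n$ of spare vertices in the orthoplex.
In Section~\ref{sec.wedge}, we show that $\SMC(d,n)/\Ort(d)$ is homotopy equivalent to a wedge of spheres of dimension $2d-n$, and we count these spheres; see Table~\ref{table.b}.
Next, in Section~\ref{sec.connectivity}, we show that $\SMC(d,n)$ itself is exactly $(2d-n-1)$-connected.
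Thus, Rankin's theorem that nonacute configurations exist precisely when $n\leq 2d$ begins a hierarchy: they form a path-connected space precisely when $n\leq 2d-1$, a simply connected space precisely when $n\leq 2d-2$, and so on through the regime.
This leaves $n=2d$ as the only case with a barrier between solutions, and in Section~\ref{sec.barrier}, we show that the height of this barrier is $(1+o(1))/d$.
Section~\ref{sec.discussion} collects some open problems.

\begin{table}[t]
\centering
\begin{tabular}{c|rrrr}
 & $n=2d$ & $n=2d-1$ & $n=2d-2$ & $n=2d-3$\\
 & ($0$-spheres) & ($1$-spheres) & ($2$-spheres) & ($3$-spheres)\\\hline
$d=2$ & 2 & & & \\
$d=3$ & 14 & 6 & & \\
$d=4$ & 104 & 106 & 24 & \\
$d=5$ & 944 & 1576 & 804 & 120
\end{tabular}
\caption{The number of spheres in $\SMC(d,n)/\Ort(d)$, as given by Theorem~\ref{thm.wedge}.\label{table.b}}
\end{table}

\section{A wedge of spheres from Rankin's induction}
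\label{sec.wedge}

Our inductions will leave the orthoplex regime, and so for all $d\geq1$ and $n\geq0$, we denote
\[
\cN(d,n):=\big\{X\in(S^{d-1})^n:\langle x_j,x_k\rangle\leq0\text{ whenever }j\neq k\big\},
\qquad
\cG(d,n):=\cN(d,n)/\Ort(d).
\]
We call the members of $\cN(d,n)$ \textbf{nonacute}.
By compactness, $\cG(d,n)$ is homeomorphic to the set of their Gram matrices, i.e., the positive semidefinite $n\times n$ matrices of rank at most $d$ with unit diagonal and nonpositive off-diagonal entries.

\begin{proposition}[see~\cite{Rankin,Kuperberg} for (a), and Theorem~2 in~\cite{AlcalaEtal} for (b)]\
\label{prop.known}
\begin{itemize}
\item[(a)]
$\cN(d,n)$ is nonempty if and only if $n\leq 2d$.
The members of $\cN(d,2d)$ are the orderings of $\pm v_1,\ldots,\pm v_d$, where $v_1,\ldots,v_d$ is an orthonormal basis.
\item[(b)]
If $d+2\leq n\leq 2d$, then the maximum of $\delta$ is $1$ and $\SMC(d,n)=\cN(d,n)$.
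\end{itemize}
\end{proposition}

In particular, $\cG(d,2d)$ consists of $(2d-1)!!$ points, one for each way to match the classes into antipodal pairs.
Let $D(m,j)$ denote the number of derangements of $[m]$ with exactly $j$ cycles, and for $n\geq d\geq1$, put
\[
b(d,n):=\sum_{j=1}^{n-d-1}(-1)^{n-d-1-j}D(d+j,j).
\]
This sum is empty when $n\in\{d,d+1\}$, and we interpret a wedge of zero spheres as a point.
We can now describe the space of softmax codes up to isometry.

\begin{theorem}
\label{thm.wedge}
Suppose $d+2\leq n\leq 2d$.
Then $\SMC(d,n)/\Ort(d)$ is homotopy equivalent to a wedge of $b(d,n)$ spheres of dimension $2d-n$.
\end{theorem}

For example, $n=d+2$ gives $d!$ spheres of dimension $d-2$.
The case $(d,n)=(3,5)$ can be checked by hand (cf.~\cite{KusnerKLS}).
Here, a code consists of two poles and three equatorial points separated by arcs of length at least $\frac{\pi}{2}$.
For each of the $10$ choices of polar classes, the possible arc lengths fill out a triangle.
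Two of these triangles meet, in a single corner, precisely when their polar pairs are disjoint.
The union is therefore homotopy equivalent to the Petersen graph, and so to a wedge of $15-10+1=6$ circles.

The usual proof that $\cN(d,2d+1)$ is empty places one point at the north pole and projects the others to the equator, losing at most one point at the south pole.
We will run this argument on the whole space at once.
It produces the following kind of cover.

\begin{definition}
A \textbf{flower} on a space $F$ consists of an open \textbf{core} $F_0$ and open \textbf{petals} $F_1,\ldots,F_r\supseteq F_0$ such that $F=F_1\cup\cdots\cup F_r$ and $F_i\cap F_j=F_0$ for all distinct $i,j\in[r]$.
\end{definition}

A flower can be assembled one petal at a time, since $(F_1\cup\cdots\cup F_i)\cap F_{i+1}=F_0$.
Given $d,n\geq2$, consider
\[
F:=\{X\in\cN(d,n):x_n=e_d\}.
\]
For $j\in[n-1]$, write $x_j=(y_j,t_j)\in\R^{d-1}\times\R$.
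Unless $x_j=-e_d$, this point has a \textbf{direction} $u_j:=y_j/\|y_j\|\in S^{d-2}$.
For $i\in\{0,1,\ldots,n-1\}$, we define
\[
F_i:=\big\{X\in F:x_j\neq-e_d\text{ for all }j\in[n-1]\setminus\{i\}\big\},
\qquad
\rho_i(X):=\{u_j\}_{j\in[n-1]\setminus\{i\}}.
\]

\begin{lemma}
\label{lem.flower}
The sets $F_0,F_1,\ldots,F_{n-1}$ form a flower on $F$.
Furthermore, the maps
\[
\rho_0\colon F_0\to\cN(d-1,n-1),
\qquad
\rho_i\colon F_i\to\cN(d-1,n-2)\quad(i\in[n-1])
\]
are $\Ort(d-1)$-equivariant homotopy equivalences.
\end{lemma}

\begin{proof}
The first claim holds since at most one point of $X$ equals $-e_d$.
Next, for distinct $j,k\in[n-1]$, we have $t_j=\langle x_j,x_n\rangle\leq0$, and so
\begin{equation}
\label{eq.projection}
\langle y_j,y_k\rangle\leq-t_jt_k\leq0.
\end{equation}
Thus, each $\rho_i$ has the stated codomain.
It also has an equivariant section, which places $x_j$ at $(u_j,0)$ for $j\in[n-1]\setminus\{i\}$ and, if $i\neq0$, places $x_i$ at $-e_d$.
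It suffices to equivariantly deformation retract $F_i$ onto the image of this section.

For $j\in[n-1]\setminus\{i\}$, write $x_j=(u_j\cos\theta_j,-\sin\theta_j)$ with $\theta_j\in[0,\frac{\pi}{2})$.
The constraints between two such points, and between such a point and $x_i$ (if $i\neq0$), read
\[
\langle u_j,u_k\rangle\leq-\tan\theta_j\tan\theta_k,
\qquad
\langle y_i,u_j\rangle\leq-|t_i|\tan\theta_j.
\]
Both persist as we scale all of the $\theta_j$ down to $0$.
This completes the retraction when $i=0$.
Otherwise, the remaining constraints on $x_i$ are $t_i\leq0$ and $\langle y_i,u_j\rangle\leq0$.
These persist as we slide $x_i$ along the shortest arc to $-e_d$, a motion that depends continuously on $x_i$ in the closed southern hemisphere.
\end{proof}

To assemble the petals, we use a standard fact from homotopy theory.

\begin{proposition}[see Section~4.G in~\cite{Hatcher}]
\label{prop.cylinder}
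If $A$ and $B$ are open subsets of a metrizable space, then $A\cup B$ is homotopy equivalent to the double mapping cylinder of $A\leftarrow A\cap B\to B$.
The homotopy type of a double mapping cylinder is unchanged when its spaces are replaced by homotopy equivalent ones (transporting the maps accordingly) or its maps are replaced by homotopic ones.
\end{proposition}

\begin{lemma}
\label{lem.glue spheres}
Fix $c\geq1$, and suppose a metrizable space has a flower with $r$ petals.
If, up to homotopy equivalence, the core is a wedge of $p$ spheres of dimension $c-1$ and each petal is a wedge of $q$ spheres of dimension $c$, then the space is a wedge of $(r-1)p+rq$ spheres of dimension $c$.
\end{lemma}

\begin{proof}
We induct on $r$, the case $r=1$ being trivial.
Let $B$ be the last petal and $A$ the union of the others, so that $A\cap B$ is the core.
Both $A$ and $B$ are homotopy equivalent to wedges of $c$-spheres, and so every map into either one from a complex of dimension $c-1$ is null-homotopic.
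Proposition~\ref{prop.cylinder} then identifies $A\cup B$ with the wedge of $A$, $B$, and the suspension of the core.
This suspension is a wedge of $p$ spheres of dimension $c$.
\end{proof}

\begin{lemma}
\label{lem.recurrence}
For every $d\geq2$ and $n\geq d+1$, it holds that
\begin{equation}
\label{eq.recurrence}
b(d,n)=(n-2)\,b(d-1,n-1)+(n-1)\,b(d-1,n-2).
\end{equation}
Furthermore, $b(d,2d)=(2d-1)!!-1$ for every $d\geq1$.
\end{lemma}

\begin{proof}
By definition, $b(d,n+1)+b(d,n)=D(n,n-d)$ whenever $n\geq d\geq1$.
Let $R(n)$ denote the right-hand side of~\eqref{eq.recurrence}.
Then $R(d+1)=0=b(d,d+1)$, and
\begin{align*}
R(n+1)+R(n)
&=(n-1)\big(b(d-1,n)+2b(d-1,n-1)+b(d-1,n-2)\big)\\
&=(n-1)\big(D(n-1,n-d)+D(n-2,n-d-1)\big)
=D(n,n-d),
\end{align*}
where the last step sorts derangements according to whether $n$ lies in a $2$-cycle.
Induction on $n$ gives~\eqref{eq.recurrence}.

Next, we claim that $b(d,2d+1)=1$.
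Indeed, $b(1,3)=D(2,1)=1$.
If $b(d-1,2d-1)=1$, then $b(d-1,2d)=D(2d-1,d)-1=-1$, and so~\eqref{eq.recurrence} gives $b(d,2d+1)=-(2d-1)+2d=1$.
It follows that $b(d,2d)=D(2d,d)-1=(2d-1)!!-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.wedge}]
By Proposition~\ref{prop.known}(b), it suffices to show that $\cG(d,n)$ is homotopy equivalent to a wedge of $b(d,n)$ spheres of dimension $c:=2d-n$ whenever $d\leq n\leq 2d$.
We induct on $d$.
If $n=d$, then the rank constraint is vacuous, so $\cG(d,n)$ is convex and hence contractible.
If $n=2d$, then $\cG(d,n)$ consists of $b(d,2d)+1$ points by Lemma~\ref{lem.recurrence}.
These cases cover $d=1$.

Now suppose $d<n<2d$.
We have $\cG(d,n)\cong F/\Ort(d-1)$, and the flower in Lemma~\ref{lem.flower} descends to this quotient.
By equivariance, its core is homotopy equivalent to $\cG(d-1,n-1)$, and each of its $n-1$ petals to $\cG(d-1,n-2)$.
By induction, these are wedges of $b(d-1,n-1)$ spheres of dimension $c-1$ and of $b(d-1,n-2)$ spheres of dimension $c$, respectively.
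The result follows from Lemma~\ref{lem.glue spheres} and~\eqref{eq.recurrence}.
\end{proof}

\section{Each spare vertex buys a degree of connectivity}
\label{sec.connectivity}

Theorem~\ref{thm.wedge} does not decide whether $\SMC(d,n)$ itself is connected, since the quotient cannot tell a code from its mirror image.
In this section, we remove the quotient by comparing with the space of all weights that admit a positive margin:
\[
\cC(d,n):=\big\{X\in(S^{d-1})^n:x_j\neq x_k\text{ whenever }j\neq k\big\}.
\]
Recall that a space is \textbf{$k$-connected} if it is nonempty and $\pi_j$ is trivial for $0\leq j\leq k$.
A map is \textbf{$k$-connected} if, for every base point, it is bijective on $\pi_j$ for $j<k$ and surjective on $\pi_k$; this is vacuous when $k<0$.
Homology is taken with integer coefficients.

\begin{theorem}
\label{thm.connectivity}
Suppose $d+2\leq n\leq 2d$, and put $c:=2d-n$.
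\begin{itemize}
\item[(a)]
The inclusion $\SMC(d,n)\to\cC(d,n)$ is $c$-connected.
\item[(b)]
$\SMC(d,n)$ is $(c-1)$-connected.
\item[(c)]
$\widetilde{H}_c(\SMC(d,n))\neq0$, and so $\SMC(d,n)$ is not $c$-connected.
\end{itemize}
In particular, every two softmax codes are joined by a path of softmax codes if and only if $n<2d$.
\end{theorem}

Part~(a) implies that any continuous family of positive-margin weights, indexed by a CW complex of dimension at most $2d-n$, can be deformed all at once into a family of optimal weights.
To prove it, we construct a second flower and compare the two petal by petal, using the following.

\begin{proposition}[see Theorem~6.7.9 in~\cite{tomDieck}]
\label{prop.gluing}
Suppose $Y=A\cup B$ and $Y'=A'\cup B'$ are open covers, and $f\colon Y\to Y'$ restricts to $k$-connected maps $A\to A'$ and $B\to B'$ and to a $(k-1)$-connected map $A\cap B\to A'\cap B'$.
Then $f$ is $k$-connected.
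\end{proposition}

We also use \textit{general position}: if a closed subset $\Sigma$ of a smooth manifold $M$ is a finite union of submanifolds of codimension at least $k$, then $M\setminus\Sigma\to M$ is $(k-1)$-connected.

Given $d,n\geq2$, put $E:=\{X\in\cC(d,n):x_n=e_d\}$.
The stereographic projection $z_j:=y_j/(1-t_j)$ identifies $E$ with the space of $n-1$ distinct labeled points in $\R^{d-1}$.
It sends $-e_d$ to $0$ and preserves the directions $u_j$.
Call a pair $\{j,k\}\subseteq[n-1]$ \textbf{aligned} if $z_j$ and $z_k$ are nonzero and $u_j=u_k$.
Let $E_0$ consist of the configurations with no zero point and no aligned pair.
For $i\in[n-1]$, let $E_i$ consist of the configurations such that
\begin{itemize}
\item
there is no zero point and no aligned pair among the indices other than $i$, and
\item
$z_i\notin\{sz_j:s\geq1\}$ for every $j\neq i$.
\end{itemize}
Finally, put $E':=E_1\cup\cdots\cup E_{n-1}$.

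\begin{lemma}
\label{lem.second flower}
The sets $E_0,E_1,\ldots,E_{n-1}$ form a flower on $E'$, with $F_i\subseteq E_i$ for every $i$.
Furthermore, the direction maps $\rho_0\colon E_0\to\cC(d-1,n-1)$ and $\rho_i\colon E_i\to\cC(d-1,n-2)$ are homotopy equivalences.
\end{lemma}

\begin{proof}
Each $E_i$ is open and contains $E_0$.
For distinct $i,j\in[n-1]$, a member of $E_i\cap E_j$ has no zero point, and its only possible aligned pair is $\{i,j\}$.
But $z_i=sz_j$ is excluded by $E_i$ when $s\geq1$ and by $E_j$ when $0<s\leq1$.
Thus, $E_i\cap E_j=E_0$.
The containment $F_i\subseteq E_i$ follows from~\eqref{eq.projection}.
Finally, $E_i$ deformation retracts onto the image of a section of $\rho_i$: first scale $z_i$ down to $0$ (if $i\neq0$), and then move every other $z_j$ radially to $u_j$.
\end{proof}

\begin{lemma}
\label{lem.leftover}
The inclusion $E'\to E$ is $(2d-n)$-connected.
\end{lemma}

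\begin{proof}
We claim that $\Sigma:=E\setminus E'$ consists of the configurations that have either two aligned pairs, or an aligned pair and a zero point.
Indeed, a configuration with no aligned pair lies in $E_0$, or else in the $E_i$ for which $z_i=0$.
A configuration with one aligned pair and no zero point lies in $E_i$, where $i$ is the member of the pair that is closer to $0$.
Conversely, in $E_i$, only $z_i$ can vanish, and every aligned pair contains $i$.
There is at most one such pair, since $u_i=u_j=u_k$ would make $\{j,k\}$ aligned.

\medskip
\noindent
\textbf{Case I:} $n\leq3$.
There are at most two points $z_j$, and so $\Sigma$ is empty.

\medskip
\noindent
\textbf{Case II:} $n=4$.
Here, $\Sigma$ consists of the configurations whose three points lie on a common closed ray from $0$.
Let $\bar z$ denote the mean of the points, and consider the deformation retraction $z_j\mapsto z_j-s\bar z$, $s\in[0,1]$, of $E$ onto the configurations with mean zero.
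Suppose the points $z_j-s\bar z$ lie on a common closed ray.
Since they are distinct, their mean $(1-s)\bar z$ is a nonzero point of this ray.
Then $s<1$, the ray contains $\bar z$, and so it contains every $z_j$.
As such, the retraction preserves $E'$ and ends in $E'$.
Both $E$ and $E'$ then deformation retract onto the same subspace, meaning $E'\to E$ is a homotopy equivalence.

\medskip
\noindent
\textbf{Case III:} $n\geq5$.
The closed set $\Sigma$ is a finite union of submanifolds of the forms
\[
\{u_i=u_j,\ u_k=u_l\},
\qquad
\{u_i=u_j=u_k\},
\qquad
\{z_i=0,\ u_j=u_k\},
\]
with distinct indices.
Their codimensions are $2d-4$, $2d-4$, and $2d-3$.
By general position, $E'\to E$ is $(2d-5)$-connected, and $2d-5\geq 2d-n$.
\end{proof}

\begin{lemma}
\label{lem.comparison}
For every $d\geq1$ and $n\geq0$, the inclusion $\cN(d,n)\to\cC(d,n)$ is $(2d-n)$-connected.
Furthermore, $\cC(d,n)$ is $(d-3)$-connected when $d\geq2$.
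\end{lemma}

\begin{proof}
For the first claim, we induct on $d$.
The two spaces coincide when $d=1$ or $n\leq1$, so suppose $d,n\geq2$ and $c:=2d-n\geq0$.
The direction maps commute with the inclusions $F_i\to E_i$.
By Lemmas~\ref{lem.flower} and~\ref{lem.second flower} and the induction hypothesis, it follows that $F_0\to E_0$ is $(c-1)$-connected and $F_i\to E_i$ is $c$-connected for each $i\in[n-1]$.
Applying Proposition~\ref{prop.gluing} one petal at a time shows that $F\to E'$ is $c$-connected, and by Lemma~\ref{lem.leftover}, so is $F\to E$.
The $\Ort(d)$-equivariant map $X\mapsto x_n$ makes $\cN(d,n)$ and $\cC(d,n)$ into fiber bundles over $S^{d-1}$ with fibers $F$ and $E$.
Comparing their long exact homotopy sequences gives the claim.

For the second claim, $\cC(d,n)$ is obtained from the $(d-2)$-connected manifold $(S^{d-1})^n$ by removing finitely many closed submanifolds of codimension $d-1$, so general position applies.
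\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.connectivity}]
Part~(a) follows from Proposition~\ref{prop.known}(b) and Lemma~\ref{lem.comparison}.
So does part~(b), since $n\geq d+2$ implies $c-1\leq d-3$.

For~(c), we induct on $d$.
If $n=2d$, then $\cN(d,n)$ is disconnected since $\cG(d,n)$ is.
We may therefore assume $c\geq1$ and $d\geq3$.
For any fiber bundle over $S^{d-1}$ with total space $T$ and fiber $Y$, we have the Wang exact sequence
\begin{equation}
\label{eq.wang}
H_{c-d+2}(Y)\to H_c(Y)\to H_c(T).
\end{equation}

\medskip
\noindent
\textbf{Case I:} $n=d+2$, so that $c=d-2$.
The Euclidean configuration space $E$ is connected, and $H_{d-2}(E)$ is free of rank $\binom{n-1}{2}>1$; see~\cite{FadellH}.
Then~\eqref{eq.wang} gives $H_c(\cC(d,n))\neq0$.
Since a $c$-connected map is surjective on $H_c$, part~(a) gives $H_c(\cN(d,n))\neq0$.

\medskip
\noindent
\textbf{Case II:} $d+3\leq n<2d$.
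Here, both $(d-1,n-1)$ and $(d-1,n-2)$ lie in the orthoplex regime.
By Lemma~\ref{lem.flower} and induction, there is a nonzero class in $\widetilde{H}_{c-1}(F_0)$, and by part~(b), it vanishes in every petal.
In the Mayer--Vietoris sequence of
\[
F=F_1\cup(F_2\cup\cdots\cup F_{n-1}),
\]
this class is therefore the image of a member of $H_c(F)$, which must be nonzero.
Since $c-d+2<0$, the sequence~\eqref{eq.wang} shows that $H_c(F)$ injects into $H_c(\cN(d,n))$.
\end{proof}

\section{The price of changing partners}
\label{sec.barrier}

It remains to consider $n=2d$.
Here, a softmax code matches the classes into antipodal pairs, and no path of softmax codes can change this matching.
Given $W,W'\in\SMC(d,2d)$, we measure the necessary loss of margin by
\[
\barrier(W,W'):=\inf_{\gamma}\max_{s\in[0,1]}\big(1-\delta(\gamma(s))\big),
\]
where $\gamma$ ranges over all paths from $W$ to $W'$ in $(S^{d-1})^{2d}$.
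It turns out that to leading order, every change of matching has the same price.

\begin{theorem}\
\label{thm.barrier}
\begin{itemize}
\item[(a)]
For every $d\geq4$ and $W,W'\in\SMC(d,2d)$, it holds that $\barrier(W,W')\leq 1/(d-3)$.
\item[(b)]
For every $\kappa\in(0,1)$ and all sufficiently large $d$, it holds that $\barrier(W,W')\geq\kappa/d$ whenever $W,W'\in\SMC(d,2d)$ have different matchings.
\end{itemize}
\end{theorem}

In any fixed dimension, configurations that are close enough to optimal are close to an orthoplex; see~\cite{BoroczkyG} and the references therein for quantitative statements.
For part~(b), we need the matching to survive all the way up to the sharp threshold.
In the next two lemmas, $d$ tends to infinity along an arbitrary sequence, there is one configuration for each such $d$, and $\kappa\in(0,1)$ is fixed.

\begin{lemma}
\label{lem.transfer}
Suppose $W\in(S^{d-1})^{2d}$ satisfies $\delta(W)\geq1-\kappa/d$.
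Then there exists $X\in(S^{d-1})^{2d}$ such that $\max_k\|x_k-w_k\|\to0$ and $\alpha(X)\leq(\kappa+o(1))/d$.
\end{lemma}

\begin{proof}
Put $\epsilon:=\kappa/d$.
Separating $w_k$ from the convex hull of the other points gives a unit vector $h_k$ such that $\langle w_k-w_j,h_k\rangle\geq1-\epsilon$ for all $j\neq k$.
Let $\bar w$ denote the mean of $W$.
Averaging over $j$ gives
\[
\|w_k-\bar w\|\geq\langle w_k-\bar w,h_k\rangle\geq(1-\epsilon)(1-\tfrac{1}{2d}).
\]
The average of $\|w_k-\bar w\|^2$ is $1-\|\bar w\|^2$, and so $\|\bar w\|\to0$.
It follows that $\langle w_k,h_k\rangle\to1$ uniformly in $k$.
Thus, the midpoints $m_k:=\frac12(w_k+h_k)$ satisfy $\|m_k\|\leq1$ and $\max_k\|m_k-w_k\|\to0$.
For $j\neq k$, the inequality $\|a+a'\|^2\geq4\langle a,a'\rangle$ gives
\[
2-2\langle m_j,m_k\rangle
\geq\|m_k-m_j\|^2
\geq\langle w_k-w_j,h_k-h_j\rangle
\geq2-2\epsilon.
\]
Then $\langle m_j,m_k\rangle\leq\epsilon$, and we may take $x_k:=m_k/\|m_k\|$.
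\end{proof}

\begin{lemma}
\label{lem.partners}
Suppose $X\in(S^{d-1})^{2d}$ satisfies $\alpha(X)\leq\kappa/d$.
Then $\max_i\min_j\|x_i+x_j\|\to0$.
\end{lemma}

We postpone the proof of Lemma~\ref{lem.partners} until we have seen how it is used.

\begin{proof}[Proof of Theorem~\ref{thm.barrier}]
For~(a), any orthoplex can be rotated onto any other as an unlabeled set, and so it suffices to realize every transposition of labels.
To this end, we realize an arbitrary permutation of the four points in any two antipodal pairs.
Let $\pm v_1,\ldots,\pm v_{d-2}$ denote the other points, let $V$ denote their span, and put $\bar v:=\frac{1}{d-2}\sum_iv_i$.
As $s$ runs from $0$ to $1$, move $\pm v_i$ along
\[
\pm v_i(s):=\pm\frac{v_i-s\bar v}{\|v_i-s\bar v\|}\in V.
\]
Writing $\sigma:=2s-s^2\in[0,1]$, we have
\[
|\langle v_i(s),v_j(s)\rangle|=\frac{\sigma}{d-2-\sigma}\leq\frac{1}{d-3}
\qquad(i\neq j).
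\]
At $s=1$, all of these points are orthogonal to the $3$-dimensional space $V^\perp+\R\bar v$, which contains the four chosen points.
By Lemma~\ref{lem.comparison}, $\cN(3,4)$ is path-connected, so we can permute these four points within this space while keeping them nonacute.
Finally, we run $s$ back to $0$.
Throughout, $1-\delta\leq\alpha\leq1/(d-3)$.

For~(b), put $\Omega:=\{W\in(S^{d-1})^{2d}:\delta(W)\geq1-\kappa/d\}$.
We claim that for all large $d$, every $W\in\Omega$ and $i\in[2d]$ admit $j$ with $\|w_i+w_j\|<\frac14$.
Otherwise, we could apply Lemma~\ref{lem.transfer} to a sequence of counterexamples and contradict Lemma~\ref{lem.partners}, with $\frac{1+\kappa}{2}$ in place of $\kappa$.
This $j$ is unique, since distinct points of $W$ have distance at least $\delta(W)>\frac12$.
The resulting map $i\mapsto j$ is then a locally constant function of $W\in\Omega$, and it is the antipodal matching when $W$ is a softmax code.
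As such, every path between softmax codes with different matchings must leave $\Omega$.
\end{proof}

The proof of Lemma~\ref{lem.partners} has two steps.
The first is a trace estimate, in the spirit of those used by Balla~\cite{Balla} to bound the size of codes with small positive $\alpha$.
The second splits a linear dependence by sign, as in the theorem of Radon that drives~\cite{AlcalaEtal}.

\begin{proof}[Proof of Lemma~\ref{lem.partners}]
Put $\epsilon:=\kappa/d$, take $d\geq3$, and fix $\eta$ with $0<\eta<\min\{\frac18,1-\kappa\}$.
Call $i$ and $j$ \textit{partners} if $\langle x_i,x_j\rangle\leq-1+\eta$.
Two partners of the same index would have distance at most $2\sqrt{2\eta}<1<\sqrt{2-2\epsilon}$, and so each index has at most one partner.
Let $K$ denote the set of indices with no partner, and note that $|K|$ is even.
Since $\eta$ can be arbitrarily small, it suffices to show that $K$ is empty for all large $d$.

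\medskip
\noindent
\textbf{Step 1:} $|K|$ is bounded.
Let $G$ denote the Gram matrix of $X$ and $J$ the all-ones matrix, and put
\[
A:=I+\frac{\epsilon J-G}{1-\epsilon}.
\]
Then $A$ is symmetric and entrywise nonnegative with zero diagonal.
Denote its eigenvalues by $\lambda_1\geq\cdots\geq\lambda_{2d}$.
We have $\lambda_1\leq1+\frac{2\kappa}{1-\epsilon}\leq4$, and so $|\lambda_i|\leq4$ for every $i$ by Perron--Frobenius.
In particular, $\|G\|\leq\|I-A\|+\|\epsilon J\|\leq7$.
The quadratic form of $A-I$ is nonpositive on the hyperplane $\ker J$, and it is nonnegative on $\ker G$, which has dimension at least $d$.
It follows that $\lambda_2=\cdots=\lambda_d=1$.

Consider $q(\lambda):=(2-\lambda)(1+\lambda)^2=2+3\lambda-\lambda^3$.
Since $\operatorname{tr}A=0$ and $\operatorname{tr}A^3\geq0$, we have $\sum_iq(\lambda_i)\leq4d$.
Meanwhile, $q(1)=4$ and $q(\lambda_1)\geq q(4)=-50$, and so
\[
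\sum_{i>d}(1+\lambda_i)^2\leq\sum_{i>d}q(\lambda_i)\leq4d-4(d-1)+50=54.
\]
This in turn implies
\[
\|A^2-I\|_F^2=\sum_i(1-\lambda_i)^2(1+\lambda_i)^2\leq15^2+25\cdot54=1575.
\]
Next, put $s_i:=(A^2)_{ii}=\sum_jA_{ij}^2$ and $r_i:=\max_jA_{ij}^2\leq s_i$.
Since $A$ is nonnegative,
\[
\sum_is_i(s_i-r_i)
\leq\sum_i\Big(s_i^2-\sum_jA_{ij}^4\Big)
=\sum_{j\neq l}\sum_iA_{ij}^2A_{il}^2
\leq\sum_{j\neq l}\big((A^2)_{jl}\big)^2.
\]
Including the diagonal of $A^2-I$ then gives
\begin{equation}
\label{eq.rows}
\sum_i\Big((s_i-1)^2+s_i(s_i-r_i)\Big)\leq1575.
\end{equation}
If $i\in K$, then $A_{ij}\leq\frac{1-\eta+\epsilon}{1-\epsilon}$ for every $j$, and so $r_i\leq1-\frac{\eta}{2}$ once $d$ is large.
Whether or not $s_i\leq1-\frac{\eta}{4}$, the $i$th term of~\eqref{eq.rows} is then at least $\eta^2/16$.
All terms are nonnegative, and so $|K|\leq16\cdot1575/\eta^2$.

\medskip
\noindent
\textbf{Step 2:} $K$ is eventually empty.
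Suppose not.
By Step~1, we may pass to a subsequence and relabel so that $K=[2k]$ for a fixed $k\geq1$, and so that the Gram matrix $G_K$ of $\{x_i\}_{i\in K}$ converges to some $G_\infty$.
The off-diagonal entries of $G_\infty$ lie in $[-1+\eta,0]$.

Let $L$ denote the space of $f\in\R^{2d}$ such that $\sum_if_ix_i=0$ and $f_i=-f_j$ whenever $i$ and $j$ are partners.
These are $d+(d-k)$ linear conditions, and so $\dim L\geq k$.
Given $f\in L$, write $f=g+p$ with $g$ supported on $K$ and $p$ supported off $K$.
The vectors $\sum_{f_i>0}f_ix_i$ and $\sum_{f_j<0}|f_j|x_j$ are equal, so their inner product is nonnegative.
Each pair of partners in the support of $f$ has one member in each sum, and so
\[
0
\leq\sum_{f_i>0>f_j}f_i|f_j|\langle x_i,x_j\rangle
\leq\epsilon\Big(\sum_{f_i>0}f_i\Big)\Big(\sum_{f_j<0}|f_j|\Big)-\frac{1-\eta}{2}\|p\|^2
\leq\frac{\kappa}{4d}\|f\|_1^2-\frac{1-\eta}{2}\|p\|^2.
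\]
Since $\|f\|_1\leq\sqrt{2k}\,\|g\|+\sqrt{2d}\,\|p\|$, this rearranges to
\[
\big(\sqrt{1-\eta}-\sqrt{\kappa}\,\big)\|p\|\leq\sqrt{\kappa k/d}\;\|g\|.
\]
Recalling that $\kappa<1-\eta$, we obtain $\|p\|^2\leq C\|g\|^2/d$ with $C$ independent of $d$ and $f$.
In particular, $f\mapsto g$ is injective on $L$.
Furthermore, $\sum_ig_ix_i=-\sum_ip_ix_i$, and so
\[
g^\top Gg=p^\top Gp\leq7C\|g\|^2/d.
\]
As such, the $k$ smallest eigenvalues of $G_K$ tend to $0$, meaning $G_\infty$ has rank at most $k$.
Then $G_\infty$ is the Gram matrix of a member of $\cN(k,2k)$.
By Proposition~\ref{prop.known}(a), it has an entry equal to $-1$, a contradiction.
\end{proof}

\section{Discussion}
\label{sec.discussion}

We determined the homotopy type of the softmax codes in the orthoplex regime modulo isometry, the exact connectivity of the space they form, and the asymptotic height of the barrier in the one disconnected case.
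These results suggest a few more problems.
First, how does relabeling the classes act on the spheres in Theorem~\ref{thm.wedge}?
When $n=d+2$, we found $(n-2)!$ spheres of dimension $n-4$, just as in the space of trees with $n$ labeled leaves~\cite{RobinsonW}.
Is there an equivariant homotopy equivalence between the two?
Next, we showed that $\widetilde{H}_{2d-n}(\SMC(d,n))$ is nonzero, but we did not compute it.
How much margin must be sacrificed before its classes become trivial?
Theorem~\ref{thm.barrier} suggests $(1+o(1))/d$ whenever $2d-n$ is fixed.
Finally, our results concern zero temperature, whereas cross-entropy at positive temperature distinguishes between softmax codes~\cite{AlcalaEtal}.
Do the spheres in Theorem~\ref{thm.wedge} reappear at low temperature as nearly optimal saddle points of index $2d-n$?

\begin{thebibliography}{99}

\bibitem{AlcalaEtal}
J.~Alcala, R.~Andreeva, V.~A.~Kobzar, D.~G.~Mixon, S.~Na, S.~Sule, Y.~Xie,
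Neural collapse in the orthoplex regime,
arXiv:2603.20587.

\bibitem{Balla}
I.~Balla,
Small codes,
arXiv:2305.19047.

\bibitem{BaryshnikovBK}
Y.~Baryshnikov, P.~Bubenik, M.~Kahle,
Min-type Morse theory for configuration spaces of hard spheres,
Int.\ Math.\ Res.\ Not.\ 2014 (2014) 2577--2592.

\bibitem{BoroczkyG}
K.~J.~B\"or\"oczky, A.~Glazyrin,
Stability of optimal spherical codes,
arXiv:1711.06012.

\bibitem{CahillMS}
J.~Cahill, D.~G.~Mixon, N.~Strawn,
Connectivity and irreducibility of algebraic varieties of finite unit norm tight frames,
SIAM J.\ Appl.\ Algebra Geom.\ 1 (2017) 38--72.

\bibitem{DraxlerEtal}
F.~Draxler, K.~Veschgini, M.~Salmhofer, F.~A.~Hamprecht,
Essentially no barriers in neural network energy landscape,
ICML 2018.

\bibitem{FadellH}
E.~R.~Fadell, S.~Y.~Husseini,
Geometry and Topology of Configuration Spaces,
Springer, 2001.

\bibitem{GaripovEtal}
T.~Garipov, P.~Izmailov, D.~Podoprikhin, D.~Vetrov, A.~G.~Wilson,
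Loss surfaces, mode connectivity, and fast ensembling of DNNs,
NeurIPS 2018.

\bibitem{Hatcher}
A.~Hatcher,
Algebraic Topology,
Cambridge University Press, 2002.

\bibitem{JiangEtal}
J.~Jiang, J.~Zhou, P.~Wang, Q.~Qu, D.~G.~Mixon, C.~You, Z.~Zhu,
Generalized neural collapse for a large number of classes,
ICML 2024, arXiv:2310.05351.

\bibitem{KingMPW}
E.~J.~King, D.~G.~Mixon, H.~Parshall, C.~Wells,
Uniquely optimal codes of low complexity are symmetric,
arXiv:2008.12871.

\bibitem{Kuperberg}
W.~Kuperberg,
Optimal arrangements in packing congruent balls in a spherical container,
Discrete Comput.\ Geom.\ 37 (2007) 205--212.

\bibitem{KusnerKLS}
R.~Kusner, W.~Kusner, J.~C.~Lagarias, S.~Shlosman,
Configuration spaces of equal spheres touching a given sphere: The twelve spheres problem,
arXiv:1611.10297.

\bibitem{PapyanHD}
V.~Papyan, X.~Y.~Han, D.~L.~Donoho,
Prevalence of neural collapse during the terminal phase of deep learning training,
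Proc.\ Natl.\ Acad.\ Sci.\ U.S.A.\ 117 (2020) 24652--24663.

\bibitem{Rankin}
R.~A.~Rankin,
The closest packing of spherical caps in $n$ dimensions,
Proc.\ Glasgow Math.\ Assoc.\ 2 (1955) 139--144.

\bibitem{RobinsonW}
A.~Robinson, S.~Whitehouse,
The tree representation of $\Sigma_{n+1}$,
J.\ Pure Appl.\ Algebra 111 (1996) 245--253.

\bibitem{tomDieck}
T.~tom Dieck,
Algebraic Topology,
European Mathematical Society, 2008.

\end{thebibliography}

\end{document}
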